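# Skewness-preserving kernels and optimal estimation of persistently skewed densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Asymmetric kernels have been proposed for densities whose direction of skewness is known. We show how a strong form of this knowledge can be used. Call a density persistently skewed if its support is unbounded to the right and its score is convex. These log-concave densities are exactly the laws that remain nonnegatively skewed given any measurement with normal error. We prove that the class is closed under convolution, and thereby identify the kernels that preserve it; all but the normal are asymmetric. Over the class, maximum likelihood attains the minimax rate $n^{-6/7}$ in squared Hellinger distance and in standardised integrated squared error, and the minimax rate for the mode is $n^{-1/5}$. We also find the threshold up to which tail quantiles can be extrapolated beyond the sample. Under log-concavity alone, the Hellinger rate is $n^{-4/5}$, and the other two problems admit no uniformly consistent estimator.

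*Keywords:* Nonparametric analysis; Asymmetric kernels; Shape constraints; Minimax rates; Mode; Tail quantiles

*JEL classification:* C13; C14

## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample from a density $f$. A kernel estimate of $f$ has mean $K_h*f$, where $K$ is a probability density and $K_h(x)=h^{-1}K(x/h)$. Abadir and Lawford (2004) propose a skewed $K$ when the direction of skewness of $f$ is known. They read the kernel as a law of reporting errors, and observe that estimates tend to inherit its features. They expect gains in efficiency, especially at the mode and in the tails. This raises two questions. Which kernels preserve skewness? And how much is knowledge of its direction worth?

The obvious formulations lead nowhere. Symmetrising $K$ replaces its Fourier transform by the real part, which never increases the integrated mean squared-error (IMSE); see Cline (1988). This holds for each $f$ and $n$, so prior information cannot reverse it. Nor does the sign of the third moment help, since it can be changed by moving an arbitrarily small mass far enough.

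The errors-in-variables reading suggests a stronger notion. Suppose that $X$ is reported with normal error, and require that its conditional law be nonnegatively skewed whatever the report and whatever the error variance. We shall prove that this is equivalent to the following condition.

**Definition.** A density $f$ is *persistently skewed*, written $f\in\mathcal S$, if for some $a\in[-\infty,\infty)$ it vanishes on $(-\infty,a)$ and

$$f=e^{-V}\ \text{ on }(a,\infty),\qquad V\in C^1,\quad V'\ \text{concave}. \tag{1}$$

For smooth $f$, this says that $(\log f)'''\ge0$. Negative skewness is handled by reflection. The class contains the normal, left-truncated normal and Gumbel densities, the gamma with shape at least 1, and the Weibull with shape in $[1,2]$. It is a real restriction: its members are log-concave, with right tails between the normal and the exponential. Incomes should therefore be taken in logarithms, where the lognormal, Pareto and Fréchet models all satisfy (1).

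Our first result is that $\mathcal S$ is closed under convolution. The others measure what (1) adds to log-concavity, and are summarised in Table 1. No smoothness, support or moment information is assumed beyond (1).

Table 1. Minimax performance over the whole class

| Target | Log-concave | Persistently skewed |
|---|---|---|
| Density, squared Hellinger loss | $n^{-4/5}$ | $n^{-6/7}$ |
| Mode, truncated standardised error | not consistent | $n^{-1/5}$ |
| Quantile with tail probability $e^{-t}/n$, $1\le t\le(\log n)/10$, relative error in that probability | not consistent | consistent iff $t=o(\sqrt{\log n})$ |

The convolution result is an analogue, one derivative higher, of Ibragimov's (1956) theorem on log-concave densities; see Saumard and Wellner (2014) for a review. Its proof starts from the second-derivative formula of Ball et al. (2003) and the monotonicity of Efron (1965). The closest relative of (1) that we know is the GHS condition of statistical mechanics. It concerns even $V$ with $V'$ convex on the positive half-line, and is also tied to the sign of a third cumulant; see Ellis et al. (1976) and Ellis and Newman (1978). For other notions of skewness, see van Zwet (1964) and Kovchegov et al. (2022).

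On the statistical side, the rate $n^{-4/5}$ is due to Kim and Samworth (2016), whose scheme of standardisation followed by bracketing we adopt. The exponent $6/7$ is familiar from 3-monotone densities, which must be decreasing (Gao and Wellner, 2009). To our knowledge, neither the convolution theorem nor the estimation theory for $\mathcal S$ has appeared before.

The next section characterises the class and its kernels. Section 3 treats the density, and Section 4 the mode and tail quantiles. Some comments close the paper.

## 2. Skewness-preserving kernels

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, and $\mu_f,\sigma_f$ are the mean and standard deviation of $f$. The class $\mathcal S$ is invariant under increasing affine maps. We need three further facts.

First, $V'$ in (1) is nondecreasing. Otherwise concavity would force $V'\to-\infty$, and $f$ would not be integrable. Thus $f$ is log-concave, and $V''$, read as a right derivative, is nonnegative and nonincreasing. We set $f(a)=f(a+)$ when $a$ is finite.

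Second, every log-concave density satisfies (Kim and Samworth, 2016)

$$f(x)\le C\sigma_f^{-1}\exp(-c|x-\mu_f|/\sigma_f). \tag{2}$$

Third, $\mathcal S$ is closed under weak convergence to nondegenerate limits. Such a limit of log-concave densities $f_j$ has a log-concave density $f$, and $f_j\to f$ almost everywhere (Cule and Samworth, 2010; Kim and Samworth, 2016). By log-concavity, convergence holds throughout the interior of the support, and $\limsup f_j\le f$ everywhere for the upper semicontinuous version of $f$. Now (1) is equivalent to nonpositivity of the third divided differences of $V$. That is, for $x_1<x_2<x_3<x$, the value $V(x)$ is at most that of the quadratic interpolating $V$ at $x_1,x_2,x_3$. This inequality passes to the limit, and it also shows that the limiting support is unbounded to the right.

**Theorem 1.**

*(i) If $f,K\in\mathcal S$, then $K*f\in\mathcal S$.*

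*(ii) A probability density $K$ satisfies $K*f\in\mathcal S$ for every $f\in\mathcal S$ if and only if $K\in\mathcal S$. The only symmetric kernels with this property are normal.*

*(iii) Let $X$ be nondegenerate and $Z$ an independent standard normal. Then $X$ has a density in $\mathcal S$ if and only if, for every $s>0$ and every $y$, the third central moment of $X$ given $X+sZ=y$ is nonnegative.*

**Proof.** *Step 1: reduction to the smooth case.* Let $f=e^{-V}\in\mathcal S$, put $V''=\infty$ on $(-\infty,a]$, and fix $x_0>a$. Let $V_j''$ be a mollification, at scale $1/j$, of

$$x\mapsto j^{-1}+\min\{j,\ V''(\max(-j,\min(x,j)))\},$$

and let $V_j,V_j'$ agree with $V,V'$ at $x_0$. Then $V_j\to V$ on $(a,\infty)$ and $V_j\to\infty$ on $(-\infty,a)$. Convexity gives the functions $e^{-V_j}$ a common exponential envelope for large $j$, so after normalisation they converge to $f$ in $L^1$.

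By closedness, we may therefore assume that $f=e^{-V}$ and $K=e^{-W}$, where $V''$ and $W''$ are smooth, positive, nonincreasing, and constant near each of $\pm\infty$. Write $K*f=e^{-U}$. We must show that $U'''\le0$.

*Step 2: the conditional law.* Put

$$\Psi(z,x)=V(x)+W(z-x),\qquad p(z,x)=e^{U(z)-\Psi(z,x)},$$

and let $E_z$ denote expectation under the density $p(z,\cdot)$. Below, derivatives of $V$ are evaluated at $x$, and those of $W$ at $z-x$. Define

$$v(z,x)=\frac1{p(z,x)}\int_x^\infty p_z(z,y)\,dy=-\frac1{p(z,x)}\int_{-\infty}^x p_z(z,y)\,dy .$$

The first expression equals

$$\int_0^\infty\{U'(z)-W'(z-x-t)\}\,e^{\Psi(z,x)-\Psi(z,x+t)}\,dt,$$

and the exponential is at most $e^{-t}$ for large $x$. Using the second expression for $x\to-\infty$, we see that $v$ and all its derivatives grow at most polynomially in $x$, locally uniformly in $z$. Since $p$ has normal tails, the differentiations and integrations by parts below are legitimate.

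By construction, $p_z+(vp)_x=0$. With $D=\partial_z+v\partial_x$, smooth functions $G$ whose derivatives have polynomial growth therefore satisfy

$$E_z[G_x]=E_z[G\Psi_x],\qquad \frac{d}{dz}E_z[G]=E_z[DG]. \tag{3}$$

Dividing $p_z+(vp)_x=0$ by $p$, and writing $w=v_x$, gives

$$U'(z)=vV'+(1-v)W'-w. \tag{4}$$

*Step 3: signs.* Let $L=\partial_x^2-\Psi_x\partial_x$ and $\beta=V''+W''>0$. Differentiating (4) once in $x$ gives

$$vV''-(1-v)W''+w\Psi_x-w_x=0. \tag{5}$$

This can be written in either of the forms

$$\beta v-Lv=W'',\qquad \beta(1-v)-L(1-v)=V''. \tag{6}$$

A second differentiation gives

$$2\beta w-Lw=-vV'''-(1-v)W'''. \tag{7}$$

If $bu-Lu\ge0$ with $b>0$, then $u\ge0$. Indeed, multiplying by $u^-=\max(-u,0)$ and using (3) yields $E_z[b(u^-)^2+(\partial_xu^-)^2]\le0$. Hence (6) implies $0\le v\le1$. The right-hand side of (7) is then nonnegative, so $w\ge0$.

*Step 4: the third derivative.* Put $\alpha=Dv$, so that $Dw=\alpha_x-w^2$. Applying $D$ to (4),

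$$U''=v^2V''+(1-v)^2W''+w^2+\alpha\Psi_x-\alpha_x .$$

The last two terms cancel in expectation, leaving

$$U''=E_z[v^2V''+(1-v)^2W''+w^2].$$

Differentiate this by means of (3):

$$U'''=E_z[v^3V'''+(1-v)^3W'''-2w^3]+2E_z[\alpha\{vV''-(1-v)W''\}+w\alpha_x].$$

Since $E_z[w\alpha_x]=E_z[\alpha(w\Psi_x-w_x)]$, the second expectation vanishes by (5). Therefore

$$U'''=E_z[v^3V'''+(1-v)^3W'''-2w^3]. \tag{8}$$

Each term is nonpositive by Step 3. This proves (i).

*Step 5: the characterisations.* Sufficiency in (ii) is (i). For necessity, take $f$ normal with variance tending to zero and use closedness. A member of $\mathcal S$ symmetric about zero has support $\mathbb R$ and an odd concave $V'$, so $V'$ is linear.

For (iii), let $g_s$ be the density of $X+sZ$. Up to a quadratic in $y$, the function $\log g_s(y)$ equals $\log E\exp\{yX/s^2-X^2/(2s^2)\}$. Hence $(\log g_s)'''(y)$ is $s^{-6}$ times the conditional third central moment. The stated condition thus says that $g_s\in\mathcal S$ for all $s>0$. Part (i) gives one implication, and closedness as $s\to0$ gives the other. □

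**Remark 1.** Independent sums of persistently skewed variates are persistently skewed. The results below therefore apply to reported data whenever both the true value and an independent reporting error have densities in $\mathcal S$.

**Remark 2.** No compactly supported kernel preserves $\mathcal S$. This excludes Epanechnikov's kernel and the cubic of Abadir and Lawford (2004). Among the kernels that do preserve it, asymmetry pays. For a centred kernel, the optimised asymptotic IMSE increases with $\sigma_K\int K^2$. This factor is $0.2821$ for the normal, and $0.2775$ for the normal truncated two standard deviations below its mean. Cline's argument is not contradicted, since symmetrisation leads out of $\mathcal S$.

**Remark 3.** The theorem has no analogue at higher orders. The condition $(-1)^kV^{(k)}\ge0$ is log-concavity for $k=2$ and (1) for $k=3$. The exponential and normal densities satisfy it on their supports for all $k\ge2$. For their convolution, $U''$ is bounded and nonconstant on $\mathbb R$, so $U^{(k)}$ changes sign for every $k\ge4$.

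## 3. Estimating the density

Write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. We impose the skewness directly, by maximising the likelihood over $\mathcal S$. This requires no window width.

**Theorem 2.** *Let $n\ge64$. Almost surely, $\prod_i g(X_i)$ has a unique maximiser $\hat f$ over $g\in\mathcal S$, and*

$$\sup_{f\in\mathcal S}E_fH^2(\hat f,f)\le Cn^{-6/7},\qquad \sup_{f\in\mathcal S}\sigma_fE_f\int(\hat f-f)^2\le Cn^{-6/7}.$$

*For every estimator, each of these suprema is at least $cn^{-6/7}$.*

**Proof.** *Step 1: existence and localisation.* Let $\bar X$ and $s$ be the sample mean and standard deviation, and put $d=\min_\mu n^{-1}\sum|X_i-\mu|$. Then $1\le s/d\le\sqrt n$. If $g\in\mathcal S$ has likelihood at least that of $N(\bar X,s^2)$, then (2) gives

$$\frac{c}{n\sigma_g}\sum_i|X_i-\mu_g|\le C+\log(s/\sigma_g).$$

The left-hand side is at least $c\max(d,|\bar X-\mu_g|)/\sigma_g$. It follows that

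$$\sigma_g\le Cs,\qquad |\mu_g-\bar X|\le Cs,\qquad \sigma_g^{-1}\le C\{1+\log(s/d)\}/d. \tag{9}$$

A maximising sequence therefore has a subsequence with a nondegenerate weak limit. By the third fact of Section 2, the limit lies in $\mathcal S$ and is a maximiser. It is unique, because the normalised geometric mean of two distinct maximisers would lie in $\mathcal S$ and have larger likelihood, by the Cauchy–Schwarz inequality.

By equivariance, assume from now on that $\mu_f=0$ and $\sigma_f=1$. Let $\Delta_i=|X_{2i}-X_{2i-1}|$ for $i\le\ell=\lfloor n/2\rfloor$. Then

$$d\ge n^{-1}\sum_i\Delta_i\ge\tfrac13\prod_i\Delta_i^{1/\ell}.$$

The $\Delta_i$ are independent, with uniformly bounded density and variance. Thus $E\Delta_1\ge c$ and $E\Delta_1^{-1/2}\le C$. For $\ell\ge16$, Jensen's inequality gives

$$Ed^{-8}\le3^8(E\Delta_1^{-1/2})^{16}\le C. \tag{10}$$

By (2) and Chebyshev's inequality, the event $\Omega=\{|\bar X|\le1,\ s\le2,\ d\ge c\}$ has probability at least $1-C/n$. On $\Omega$, (9) places $\hat f$ in

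$$\mathcal S_0=\{g\in\mathcal S:\ |\mu_g|\le A,\ A^{-1}\le\sigma_g\le A\},$$

for an absolute constant $A$.

*Step 2: regularity between quantiles.* Let $g=e^{-V}\in\mathcal S_0$ have distribution function $G$. Define $x_j=G^{-1}(2^{j-1})$ for $j\le0$ and $x_j=G^{-1}(1-2^{-j-1})$ for $j\ge0$. The block $I_j=[x_j,x_{j+1}]$ has mass of order $2^{-|j|}$.

The function $\gamma=g\circ G^{-1}$ is positive and concave on $(0,1)$, since $\gamma'=-V'\circ G^{-1}$. So $\gamma(u)/u$ is nonincreasing and $\gamma(u)/(1-u)$ is nondecreasing. Consequently, $g$ varies by a factor of at most 4 on $I_{j-1}\cup I_j$, and $|I_j|\le8|I_{j-1}|$. Concavity also gives $\gamma(u)\ge c\min(u,1-u)$. With (2), this shows that $g(x_0)\ge c$ and

$$|x_j|+|V(x_j)|\le C(1+|j|).$$

As $V''$ is nonincreasing, the second difference of $V$ across $I_{j-1}$ is at least $V''(x_j)|I_{j-1}|^2/4$. It is also at most $2\log4$. Hence

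$$0\le V''\le C|I_j|^{-2}\quad\text{on }I_j .$$

Rescale any subinterval of $I_j$ to $[0,1]$. Then $V-\lfloor V(x_j)\rfloor$ becomes a function bounded by $C$ whose second derivative is monotone and bounded by $C$. Such functions lie in the uniform closure of a fixed ball of the Sobolev space $W^{3,1}(0,1)$. By Birman and Solomjak (1967), that ball has a uniform $\delta$-net of log-cardinality at most $C\delta^{-1/3}$, for $\delta\le1$.

*Step 3: bracketing.* Let $N(\varepsilon)$ be the least number of brackets of Hellinger size $\varepsilon$ that cover $\mathcal S_0$. We claim that

$$\log N(\varepsilon)\le C\varepsilon^{-1/3}. \tag{11}$$

It suffices to treat small $\varepsilon$. Put $J=\lceil6\log_2(1/\varepsilon)\rceil$, and divide the line into cells of length $\varepsilon^3$. For each $|j|\le J$, record $\lfloor V(x_j)\rfloor$ and the cell containing $x_j$. The logarithm of the number of possible records is at most $CJ^2$. Given the record, bracket $g$ as follows.

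- On the recorded cells and their neighbours, use $[0,C]$. This contributes at most $CJ\varepsilon^3$ to the squared size.

- Let $x$ be any other point outside $[x_{-J},x_J]$. Between $x$ and the nearer of $x_{\pm J}$ lies an interval of length at least $\varepsilon^3$ and mass at most $\varepsilon^6$. On it, $g\ge\min\{g(x),g(x_0)\}$ by unimodality. So $g(x)\le\varepsilon^3$, and we use $[0,\min(\varepsilon^3,Ce^{-c|x|})]$. This contributes at most $CJ\varepsilon^3$.

- What remains of each $I_j$, $-J\le j<J$, is an interval, possibly empty, determined by the record. There, use $[e^{-\tilde V-\delta_j},e^{-\tilde V+\delta_j}]$, where $\delta_j=\min(1,\varepsilon2^{|j|/4})$ and $\tilde V$ is a $\delta_j$-approximation to $V$ from Step 2. This contributes at most $C\delta_j^22^{-|j|}\le C\varepsilon^22^{-|j|/2}$.

The total squared size is at most $C\varepsilon^2$. The logarithm of the number of brackets is at most

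$$CJ^2+C\sum_{|j|\le J}\bigl(1+\varepsilon^{-1/3}2^{-|j|/12}\bigr)\le C\varepsilon^{-1/3},$$

which proves (11).

*Step 4: upper bounds.* We use Theorem 1 of Wong and Shen (1995). It provides absolute constants $c_1,\dots,c_4>0$ such that, if

$$\int_{\varepsilon^2/2^8}^{\sqrt2\varepsilon}\{\log N(u/c_3)\}^{1/2}du\le c_4\sqrt n\,\varepsilon^2,$$

then, with probability at least $1-4e^{-c_2n\varepsilon^2}$, every $g\in\mathcal S_0$ with $H(g,f)\ge\varepsilon$ has $\prod_i g(X_i)/f(X_i)<e^{-c_1n\varepsilon^2}$.

By (11), the condition holds for $Cn^{-3/7}\le\varepsilon\le\sqrt2$. The likelihood ratio of $\hat f$ is at least 1, so integration over $\varepsilon$ gives $E[H^2(\hat f,f)1_\Omega]\le Cn^{-6/7}$. The complement of $\Omega$ contributes at most $C/n$.

Next,

$$\int(\hat f-f)^2\le2(\|\hat f\|_\infty+\|f\|_\infty)H^2(\hat f,f).$$

On $\Omega$, both norms are bounded. By (2), (9), (10) and Hölder's inequality, the complement of $\Omega$ contributes at most $Cn^{-7/8}\log n\le Cn^{-6/7}$.

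*Step 5: lower bounds.* Let $f_0(x)=xe^{-x}$ for $x>0$, so that $(\log f_0)'''\ge1/4$ on $[1,2]$. Let $b\ne0$ be smooth and supported in $(0,1)$, with $\int b=0$. Put $M=\lceil n^{1/7}\rceil$ and

$$f_\theta(x)=f_0(x)+M^{-3}\sum_{j=0}^{M-1}\theta_j\,b(M(x-1)-j),\qquad\theta\in\{0,1\}^M .$$

If $b$ is fixed with small enough $C^3$ norm, then every $f_\theta$ belongs to $\mathcal S$ and has variance of order one. Both $H^2(f_\theta,f_{\theta'})$ and $\int(f_\theta-f_{\theta'})^2$ are of order $M^{-7}$ times the Hamming distance between $\theta$ and $\theta'$. Since $nM^{-7}\le1$, Assouad's lemma (Tsybakov, 2009, ch. 2) bounds both risks below by $cM^{-6}$. □

**Remark 4.** No choice of nonrandom kernel can match this performance, even if it is signed, asymmetric and dependent on $n$ and $f$. For a density with characteristic function $\varphi$, the least IMSE over all kernels is (Watson and Leadbetter, 1963)

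$$\frac1{2\pi}\int\frac{|\varphi|^2(1-|\varphi|^2)}{1+(n-1)|\varphi|^2}.$$

For the standard exponential density, which lies in $\mathcal S$, this equals $1/(2+2\sqrt n)$.

## 4. Locating the mode and tail quantiles

Each $f\in\mathcal S$ has a unique mode $m=m_f$. Indeed, if $V'$ vanished on an interval, then concavity and monotonicity would make it vanish on a right half-line.

If $m>a$, then $V'(m)=0$, and concavity gives $V'(m-r)+V'(m+r)\le0$ whenever $m-r>a$. Integrating,

$$f(m-r)\le f(m+r)\quad(r\ge0),\qquad\text{so that}\quad P(X\ge m)\ge\tfrac12. \tag{12}$$

This is trivially true when $m=a$.

To estimate $m$, let $s$ be the standard deviation of the first $\lfloor n/2\rfloor$ observations. Form a histogram of the others with bin width $h=sn^{-1/5}$, and let $\hat m$ be the midpoint of a fullest bin. This is a variant of Chernoff's (1964) estimator. Its rate normally requires an assumption on the curvature at the mode. Here, skewness supplies that curvature.

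**Theorem 3.** *For $n\ge64$,*

$$\sup_{f\in\mathcal S}E_f\min\{|\hat m-m_f|/\sigma_f,\,1\}\le Cn^{-1/5}.$$

*For every estimator, this supremum is at least $cn^{-1/5}$.*

**Proof.** Take $\mu_f=0$ and $\sigma_f=1$; the origin of the bins is immaterial. Since $f(m)\ge c$, (2) provides an absolute $r_1$ with $f(m+r_1)\le f(m)/e$. Hence $V'(m+r_1)\ge1/r_1$. As $V'$ is concave, nondecreasing and nonnegative on $(m,\infty)$,

$$V'(m+r)\ge c\min(r,1)\qquad(r>0). \tag{13}$$

By (2) and (12), $P(X\ge m+r_0)\ge1/4$ for some absolute $r_0\in(0,1/2)$. This probability is at most $\int\min\{f(m+r_0),Ce^{-c|x|}\}\,dx$, so $f(m+r_0)\ge c$.

Condition on $h$, and suppose first that $2h\le r_0$. If $|x-m|\ge r\ge4h$, then (12) and (13) give

$$f(m+2h)-f(x)\ge f(m+2h)-f(m+r)\ge c\min(r^2,1).$$

Some bin $B_0$ lies within $[m,m+2h]$. Its probability exceeds that of any bin at distance at least $r$ from $m$ by $ch\min(r^2,1)$.

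Let $4h\le r\le1$. If a bin at distance in $[r,2r)$ is fullest, then its count or that of $B_0$ differs from its mean by at least $cnhr^2$. The variances of all these counts sum to at most $Cnr$. By Chebyshev's inequality, the event has probability at most $C/(nh^2r^3)$. In the same way, the bins at distance at least 1 contribute at most $C/(nh^2)$.

Summing over dyadic ranges, the fullest bin is at distance at least $r$ with probability at most $C/(nh^2r^3)$. Integration over $r$ yields

$$E[\min(|\hat m-m|,1)\mid h]\le Ch+C(nh^2)^{-1/3}=Cn^{-1/5}(s+s^{-2/3}).$$

This bound is trivial when $2h>r_0$. Finally, $Es\le1$, and $Es^{-2/3}\le C$ by (10) applied to the first half of the sample.

For the lower bound, put $\delta=n^{-1/5}$. Let $V_0(0)=V_0'(0)=0$, and let $V_0''$ equal 2 to the left of $-\delta$, equal 1 to the right of $\delta$, and be linear in between. Put

$$V_1(x)=V_0(x)+\delta^2b(x/\delta),$$

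where $b$ is a fixed smooth function supported in $(-1,1)$, with $|b'''|\le1/2$ and $b'(0)\ne0$. Both $V_j''$ are nonincreasing with values in $[1,2]$. The densities proportional to $e^{-V_j}$ therefore lie in $\mathcal S$ and have variances of order one. Their modes differ by at least $\delta|b'(0)|/2$, and their squared Hellinger distance is at most $C\delta^5=C/n$. Le Cam's two-point bound (Tsybakov, 2009, ch. 2) completes the proof. □

**Remark 5.** Log-concavity alone does not permit uniformly consistent estimation of the mode. The densities proportional to $e^{\pm\varepsilon x}$ on $[0,1]$ have modes at opposite ends, and are indistinguishable as $\varepsilon\to0$.

We turn to quantiles beyond the range of the sample. Write $\bar F=1-F$, and let the target tail probability be $p=e^{-t}/n$. We judge an estimate $q$ by the tail probability that it actually delivers, through the loss

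$$\ell_f(q)=|\log\{\bar F(q)/p\}|.$$

With $k=\lceil(\log n)^2\rceil$ and order statistics $X_{(1)}\le\dots\le X_{(n)}$, consider the exponential-tail estimator of Weissman (1978),

$$\hat q=X_{(n-k)}+\hat a\log\frac{k}{np},\qquad \hat a=\frac1k\sum_{i=1}^k\bigl(X_{(n-i+1)}-X_{(n-k)}\bigr).$$

**Theorem 4.** *Let $t=t_n$ satisfy $1\le t\le(\log n)/10$. Uniformly over $f\in\mathcal S$,*

$$\ell_f(\hat q)=O_p\!\left(\frac{(t+\log\log n)^2}{\log n}\right).$$

*Every sequence of estimators $\tilde q$ satisfies*

$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal S}P_f\!\left(\ell_f(\tilde q)>\frac{t^2}{40\log n}\right)\ge\frac12 .$$

*In this range of $t$, uniformly consistent estimation under $\ell_f$ is therefore possible if and only if $t=o(\sqrt{\log n})$.*

**Proof.** *Step 1: the hazard rate.* Put $\Lambda=-\log\bar F$ and $\lambda=\Lambda'=f/\bar F$. Then

$$\lambda(x)=E[V'(X)\mid X>x]\ge V'(x),$$

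so $\lambda'=\lambda(\lambda-V')\ge0$. Hence $E[X-x\mid X>x]\le1/\lambda(x)$. Concavity of $V'$ now gives $\lambda-V'\le V''/\lambda$, that is, $\lambda'\le V''$.

For $x>m$, let $y=V(x)-V(m)$. Since $V''$ is nonincreasing,

$$V'(x)^2\ge\int_m^x2V'V''\ge2yV''(x).$$

Therefore $\lambda'(x)/\lambda(x)^2\le1/(2y)$.

Suppose that $\Lambda(x)\ge3$. Then $\bar F(x)\le1/4$, so (12) gives $x>m$ and $(x-m)f(m)\ge1/4$. Concavity implies $V'(m+2r)\le2V'(m+r)$, and integration gives $V(2x-m)-V(m)\le4y$. Thus

$$\bar F(x)\ge(x-m)f(2x-m)\ge e^{-4y}/4,$$

whence $y\ge\Lambda(x)/8$. The inverse function $R=\Lambda^{-1}$ has $-R''/R'=(\lambda'/\lambda^2)\circ R$. We conclude that every $f\in\mathcal S$ satisfies

$$0\le-R''(u)/R'(u)\le4/u\qquad(u\ge3). \tag{14}$$

*Step 2: upper bound.* The variates $\Lambda(X_i)$ are standard exponential. Hence $X_{(n-k)}=R(T)$ with $T=\log(n/k)+O_p(k^{-1/2})$. The $k$ larger observations can be represented as $R(T+\xi_i)$, with $\xi_i$ independent standard exponentials. The law of $(T,\xi_1,\dots,\xi_k)$ does not depend on $f$, so all the bounds that follow are uniform.

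Put $\rho(y)=\{R(T+y)-R(T)\}/R'(T)$ for $y\ge0$. When $T\ge3$, (14) gives $(1+y/T)^{-4}\le\rho'(y)\le1$, and so

$$y-2y^2/T\le\rho(y)\le y. \tag{15}$$

It follows that

$$\hat a/R'(T)=k^{-1}\sum_i\rho(\xi_i)=1+O_p(1/\log n).$$

Let $\tau=\log\{k/(np)\}=t+\log k$ and $\tau'=\tau\hat a/R'(T)$. Then $\Lambda(\hat q)=T+Y$, where $\rho(Y)=\tau'$. With probability tending to one, $T\ge3$ and $\tau'\le T/8$. On this event, (15) gives $\rho(2\tau')\ge\tau'$, so that $Y\le2\tau'$ and

$$0\le Y-\tau'\le8\tau'^2/T.$$

Since $\log(1/p)=\log(n/k)+\tau$,

$$\Lambda(\hat q)-\log(1/p)=\{T-\log(n/k)\}+(Y-\tau')+(\tau'-\tau)=O_p(\tau^2/\log n).$$

*Step 3: lower bound.* Let $f_0$ be the standard normal density. Define $x_n$ by $\bar F_0(x_n)=1/n$, so that $x_n^2\le2\log n$. Put

$$f_1(x)=f_0(x)/Z_n\quad(x\le x_n),\qquad f_1(x_n+y)=f_0(x_n)e^{-x_ny}/Z_n\quad(y\ge0).$$

Then $f_1\in\mathcal S$. By Mills' ratio, the normalising constant satisfies

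$$0\le Z_n-1=f_0(x_n)/x_n-1/n=o(1/n).$$

Since $Z_nf_1\ge f_0$, the total variation distance between the laws of the two samples tends to zero.

We have $\Lambda_1(x_n)\le\log n$ and $\Lambda_1(x_n+y)=\Lambda_1(x_n)+x_ny$ for $y\ge0$. The bound $\bar F_0(x)\le f_0(x)/x$ also gives

$$\Lambda_0(x_n+y)-\Lambda_1(x_n+y)\ge y^2/2-\log Z_n .$$

Let $\varepsilon=t^2/(40\log n)$, and suppose that $\ell_{f_1}(q)\le\varepsilon$. Then $q=x_n+y$ with $x_ny\ge t-\varepsilon\ge t/2$. For large $n$,

$$\Lambda_0(q)-\Lambda_1(q)\ge\frac{t^2}{16\log n}-\frac1n>2\varepsilon,$$

so $\ell_{f_0}(q)>\varepsilon$. No value of $q$ is thus accurate to within $\varepsilon$ under both densities. The two error probabilities of any estimator must sum to at least $1-o(1)$. □

**Remark 6.** Under log-concavity alone, uniform consistency fails for every $p\le1/n$. Compare the normal density with its truncation at the upper $p/2$ quantile. The two samples are within total variation distance $1/2$. Yet a point with tail probability close to $p$ under the first has tail probability close to $p/2$ under the second. Persistent skewness rules out such a truncation, and (14) replaces the domain-of-attraction assumptions usually needed for extrapolation.

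## 5. Concluding comments

Abadir and Lawford (2004) expected knowledge of the direction of skewness to help with the density, its mode and its tails. When that knowledge takes the form (1), all three expectations are borne out, by more than a constant factor. For the density, however, the full gain comes from constraining the estimate, and no choice of nonrandom kernel delivers it. The role of asymmetric kernels is the one given in Theorem 1: apart from the normal, they alone can smooth every persistently skewed density, including $\hat f$, without leaving the class.

We have not identified the kernel in $\mathcal S$ that minimises $\sigma_K\int K^2$, beyond showing that the normal does not. Nor have we shown that the mode and quantiles of $\hat f$ itself attain the rates of Section 4. Both questions seem worth pursuing.
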